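\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf The Price of Parameter Estimation in Goodness-of-Fit Tests for Ultra-High Dimensional Sparse Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much is lost by not knowing the parameter when checking a sparse generalized linear model. The dimension $p$ may far exceed the sample size $n$, and the predictor distribution is unknown. We start from an arbitrary test that is given the true parameter and $n_0\le(1-\nu)n$ observations, with $\nu>0$ fixed. We show that a test without the parameter can asymptotically reproduce its whole power function if $\sqrt{n_0}\,s\log p/n\to0$, where $s$ is the sparsity. The result assumes bounded predictors whose projections have bounded fourth moments, a regular canonical link, uniformly small departures from the model, and errors with bounded third moments and variance essentially at most that of the model. The parameter must be estimable at the Lasso rates under both hypotheses. The reproduced power is evaluated at a pilot estimate and under a bounded reference error law, which is the actual law for binary responses. No condition is placed on the test, or on the smoothness or entropy of the alternatives. In particular, when $s\log p=o(\sqrt n)$, the unknown parameter costs an arbitrarily small fraction of the sample in maximin power. For linear models with $s\le p^{1/2-c}$ and $s\log p\log n=o(n)$, the rate condition is necessary, even if the predictor covariance is known. If the predictor distribution is known and sub-Gaussian, linear models need only $s\log p\log n=o(n)$. The tests are obtained by a minimax argument, and no efficient algorithm is claimed.
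\end{abstract}

\newpage

\section{Introduction}

Sparse regression models are routinely fitted to data with many more predictors than observations \citep{buhlmann2011}, and conclusions drawn from such a fit depend on the model being adequate. Consider the regression
\begin{equation}
Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0,
\end{equation}
with $X\in\mathbb R^p$. We wish to test whether $m(x)=\mu(\beta^\top x)$ for a known function $\mu$ and an unknown sparse $\beta$. If $\beta$ were known, one could compute the true residuals and search them for structure by any method. Because $\beta$ is estimated, the residuals contain a systematic error that can imitate a real departure from the model, or hide one. This difficulty goes back at least to \citet{durbin1973}.

In fixed dimensions there are two standard responses. Tests based on empirical processes \citep{stute1997,escanciano2006} account for the estimation effect through a linear expansion of the estimator. Alternatively they remove it, by a martingale transformation \citep{khmaladze1981,stute1998} or by orthogonalization \citep{neyman1959,escanciano2024}. Local smoothing tests \citep{hardle1993,zheng1996,lavergne2008} operate on a coarser scale, on which the effect is negligible.

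For $p>n$, the problem has been treated one statistic at a time. \citet{shah2018} calibrate residual prediction tests in Gaussian linear models by simulation. \citet{jankova2020} debias a single weighted sum of residuals, in the spirit of \citet{zhang2014} and \citet{javanmard2014}. \citet{tan2024}, the starting point of this paper, apply local smoothing to one-dimensional projections of $X$. They observe that the convergence rate of the estimator is then enough, and that no expansion is needed. With bandwidth $h$ they require $sh^{1/2}\log p\to0$ and $s^4\log^3p=o(nh)$. These conditions force $s^6\log^5p=o(n)$, and they put the detection scale $n^{-1/2}h^{-1/4}$ above the estimation error $(s\log p/n)^{1/2}$. \citet{tan2026} reach the scale $n^{-1/2}$ by transforming a projected empirical process, under a linear conditional mean assumption on the predictors. These results suggest a general question: \emph{is the convergence rate of the estimator enough to recover everything that could be done if the parameter were known?}

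This paper answers the question for uniformly small departures from a generalized linear model with unknown predictor distribution. Call a test that is given $\beta$ an oracle test. For bounded predictors, and under the regularity and estimability conditions of Section 3, we prove that every oracle test on $n_0\le(1-\nu)n$ observations has a feasible counterpart on $n$ observations whenever
\begin{equation}\label{intro}
\sqrt{n_0}\;\frac{s\log p}{n}\longrightarrow0 .
\end{equation}
The counterpart has asymptotically the power function that the oracle test has under a bounded reference error law, at a pilot estimate of $\beta$. Sub-Gaussian predictors cost a further factor $\sqrt{\log n}$ in (\ref{intro}). For linear models with $s\le p^{1/2-c}$ and $s\log p\log n=o(n)$, we show that (\ref{intro}) is necessary. In this range, therefore, $n$ observations without the parameter are worth, in the worst case over testing problems, of the order of
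$$\min\{n,\ n^2/(s\log p)^2\}$$
observations with it. If $s\log p=o(\sqrt n)$, they are worth $(1-\nu)n$ for every fixed $\nu>0$.

The scale $s\log p/n$ is familiar from inference on one coefficient or one linear functional \citep{javanmard2014,ren2015,cai2017,xie2026}. What is new is that the same scale suffices for all tests. The oracle test may maximize over projections, learn them from the data on which it is evaluated, or be a mixture likelihood ratio over a class of functions with no smoothness. It need not have a limiting distribution or an influence function that could be orthogonalized. Our proof compares the two statistical experiments directly and never estimates the predictor distribution. It establishes that the feasible test exists, but it does not give an efficient algorithm.

Section 2 defines oracle tests and their power functions. Section 3 states the transfer theorem, its converse, and the finite-sample inequality on which it rests. Section 4 discusses the consequences for projection-based tests, and Section 5 concludes. All proofs are in the Supplementary Material at the end of the paper.

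\section{Oracle tests}

We consider generalized linear models with canonical link. Let $\Theta\subset\mathbb R^p$ be the parameter set, for instance a set of $s$-sparse vectors. Let $\mu$ be the inverse link, and let $v_\beta(x)=\sigma^2\mu'(\beta^\top x)$ be the model variance, where $\sigma>0$ is fixed and known. We write
\begin{equation}\label{model}
m(x)=\mu(\beta^\top x)+g(x),\qquad E[g(X)X]=0,\qquad \beta\in\Theta .
\end{equation}
The second equation is the population score equation. Thus $\beta$ is the true parameter when the model holds, and the pseudo-true parameter otherwise. The null hypothesis is
$$H_0:\ g(X)=0\quad\text{a.s.}$$

The observations $(X_i,Y_i)_{i=1}^n$ are i.i.d.\ from a law $P$ in a class $\mathcal P$. Each $P\in\mathcal P$ comes with a triple $(\beta,F,g)$ satisfying (\ref{model}), where $F$ is the law of $X$. We call $F$ the design. It belongs to a class $\mathcal D$ of laws on a set $\mathcal X\subset\mathbb R^p$. These classes, and the numbers $p\ge3$, $s\ge1$, $K$, $\rho$ and $n_0$ below, may depend on $n$. The constants $C_0\ge1$ and $\nu\in(0,1)$ are fixed. A test is a measurable function with values in $[0,1]$. We write $X^{(j)}$ for the $j$-th entry of $X$ and $\mathcal S^{p-1}$ for the unit sphere.

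An \emph{oracle test} on $n_0$ observations is any family $(\psi_b)_{b\in\Theta}$ of tests, where $\psi_b$ is used when the parameter is known to be $b$. Since $H_0$ does not specify the error distribution, we evaluate oracle tests under a reference error law. Let $Q_b(\cdot|x)$ be any conditional law with mean $\mu(b^\top x)$ and variance $v_b(x)$, supported within distance $C_0$ of its mean. For sufficiently small $g$ define
\begin{equation}\label{ref}
P^o_{b,F,g}(dx,dy)=\Big\{1+g(x)\frac{y-\mu(b^\top x)}{v_b(x)}\Big\}\,Q_b(dy|x)\,F(dx).
\end{equation}
This law has design $F$ and regression function $\mu(b^\top x)+g(x)$. The \emph{power function} of the oracle test is
$$\pi_b(F,g)=\int\psi_b\;d(P^o_{b,F,g})^{\otimes n_0}.$$

\begin{remark}\label{rem-ref}
In logistic regression we take $Q_b$ to be Bernoulli. Then $P^o_{\beta,F,g}$ is exactly the law of the data. In linear regression we may take $Q_b(\cdot|x)$ to be the law of $b^\top x+\varepsilon$ for any centered bounded error of variance $\sigma^2$, such as $\varepsilon=\pm\sigma$. If $\psi_b$ is then a fixed function of $(X_i,Y_i-b^\top X_i)_{i\le n_0}$, the power function $\pi_b=\pi$ does not depend on $b$.
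\end{remark}

\section{Main results}

\subsection{Transfer of oracle tests}

We impose the following conditions, uniformly over $P\in\mathcal P$.

(A1) The laws in $\mathcal D$ are dominated by one $\sigma$-finite measure. We have $E(\alpha^\top X)^4\le C_0$ for all $\alpha\in\mathcal S^{p-1}$. For some $K\ge1$,
$$\max_{j\le p}E\big[|X^{(j)}|^4I(|X^{(j)}|>K)\big]\le n^{-8}.$$

(A2) On an interval containing $\{b^\top x:b\in\Theta,x\in\mathcal X\}$, we have $C_0^{-1}\le\mu'\le C_0$ and $|\mu''|\le C_0$.

(A3) For some $\rho>0$, we have $\sup_x|g(x)|\le\rho$, $\operatorname{var}(Y|X)\le v_\beta(X)+C_0\rho$ and $E(|\varepsilon|^3|X)\le C_0$.

(A4) An estimator $\hat\beta$, computed from the first $\lfloor\nu n/2\rfloor$ observations and taking values in a countable subset of $\Theta$, satisfies
$$\|\hat\beta-\beta\|_1=O_p\big(s\sqrt{\log p/n}\big),\qquad \|\hat\beta-\beta\|_2=O_p\big(\sqrt{s\log p/n}\big).$$

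The tail condition in (A1) holds with $K=O(1)$ for bounded predictors and with $K=O(\sqrt{\log n})$ for sub-Gaussian ones. The designs may be discrete or continuous, and may be mutually singular. We need no smoothness of their densities, no linearity of conditional means and no sparsity of the precision matrix. Condition (A2) always holds for the linear model, and it holds for logistic and Poisson regression with a bounded index. Condition (A3) allows heteroscedastic errors of unknown form, and its moment bounds are automatic for binary responses.

Condition (A4) asks for the usual Lasso rates \citep{bickel2009,buhlmann2011} under both hypotheses. It corresponds to Conditions (A1) and (A8) of \citet{tan2024}, and it is the only place where sparsity enters. The countable range is no restriction, since any estimator with these rates can be moved to a nearly closest point of a countable dense subset of $\Theta$, with distance measured by the larger of the two normalized errors.

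\begin{theorem}\label{th-main}
Suppose that Conditions (A1)--(A4) hold with $\rho\le\rho_0$, where $\rho_0>0$ is a constant depending only on $C_0$ and $\sigma$. Let $1\le n_0\le(1-\nu)n$. Assume that $\rho n_0/n\to0$ and
\begin{equation}\label{rate}
K\sqrt{n_0}\;\frac{s\log p}{n}\longrightarrow0 .
\end{equation}
Then for every oracle test on $n_0$ observations there is a test $\phi_n$ on $n$ observations, not using $\beta$ or $F$, such that
\begin{equation}\label{transfer}
\sup_{P\in\mathcal P}\big|E_P\phi_n-E_P\,\pi_{\hat\beta}(F,g)\big|\longrightarrow0 .
\end{equation}
The convergence is uniform over all oracle tests.
\end{theorem}

Thus $\phi_n$ behaves as the oracle test would if the estimate were the true parameter. In the linear setting of Remark~\ref{rem-ref}, the conclusion is simply $\sup_P|E_P\phi_n-\pi(F,g)|\to0$. In general, any bound on the size or the power of the oracle test that holds for all $b$ passes to $\phi_n$. The condition $\rho n_0/n\to0$ holds for local alternatives, however slowly $\rho$ tends to zero. It also holds for departures of a fixed small size when $n_0=o(n)$.

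The next result compares the best tests with and without the parameter, over the same class of error laws. Let $\mathcal A$ be any set of pairs $(F,g)$, and fix a level $\tau\in(0,1)$. Define
$$\Pi_n=\sup_\phi\ \inf\{E_P\phi:\ P\in\mathcal P,\ (F,g)\in\mathcal A\},$$
where $\phi$ ranges over the tests on $n$ observations that have level $\tau$ under all null laws in $\mathcal P$. Define $\Pi^o_n$ in the same way, but let the test depend on the true $\beta$.

\begin{corollary}\label{cor-maximin}
Assume the conditions of Theorem~\ref{th-main}. Suppose that $\mathcal P$ contains the laws $P^o_{b,F,0}$ for $F\in\mathcal D$ and $P^o_{b,F,g}$ for $(F,g)\in\mathcal A$, for every $b\in\Theta$. Then
$$\Pi^o_{n_0}-o(1)\le\Pi_n\le\Pi^o_n .$$
In particular, if $\rho\to0$ and $Ks\log p=o(\sqrt n)$, this holds with $n_0=\lfloor(1-\nu)n\rfloor$.
\end{corollary}

When (A4) holds for every fixed $\nu$, the last statement says that the unknown parameter changes neither the order nor the leading constant of the sample size needed for a given asymptotic power. This is true for every class $\mathcal A$.

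\subsection{Sharpness and the role of the design}

Some particular tests tolerate a larger sparsity than (\ref{rate}) allows. The next theorem shows that, as a condition for all tests, (\ref{rate}) cannot be weakened.

\begin{theorem}\label{th-lower}
Consider the linear model with $\sigma=1$ and reference errors $\pm1$. Suppose that $p\to\infty$, that $s\le p^{1/2-c}$ for a fixed $c\in(0,1/2)$, and that $s\log p\log n=o(n)$. Put $\rho=cs\log p/(2n)$. There is a finite class $\mathcal P$ that satisfies (A1)--(A4) with $K=1$ and an absolute constant $C_0$, and has the following properties.

(1) Every design has $EX=0$ and $EXX^\top=I_p$, and every $\beta$ is $s$-sparse. The class consists of null laws and one alternative $P_1$, for which $g(x)=\rho x^{(1)}x^{(2)}$.

(2) For every sequence of tests on $n$ observations, the power at $P_1$ is at most the size plus $o(1)$.

(3) If $\liminf\sqrt{n_0}\,s\log p/n>0$, there is an oracle test on $n_0$ observations with asymptotic size $\tau$ whose power at $P_1$ has lower limit greater than $\tau$. Hence (\ref{transfer}) fails for this oracle test, whatever $\phi_n$ is.
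\end{theorem}

The construction adapts the least favorable priors of \citet{ren2015} and \citet{cai2017}. Here the confounding is placed in third moments of the design, so knowing its covariance does not help. Knowing the whole design does help.

\begin{theorem}\label{th-known}
Consider the linear model. Suppose that $\mathcal D$ consists of one law, with $E\exp\{(\alpha^\top X)^2/C_0\}\le2$ for all $\alpha\in\mathcal S^{p-1}$. Then Theorem~\ref{th-main} holds with (\ref{rate}) replaced by $s\log p\log n=o(n)$.
\end{theorem}

\subsection{A finite-sample comparison inequality}

Theorems~\ref{th-main} and~\ref{th-known} follow from an inequality that does not refer to a parametric model. Let $\{P_\theta:\theta\in\mathcal T\}$ be a family of laws of $(X,W)\in\mathcal X\times\mathbb R$, dominated by a $\sigma$-finite measure, and let $F_\theta$ be the law of $X$. One should think of $W$ as a standardized residual from a preliminary fit. Let $Q(\cdot|x)$ be a conditional law, not depending on $\theta$, with mean $0$, variance $1$ and support in $[-L,L]$. We assume the following for all $\theta,\theta'\in\mathcal T$.

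(B1) $E_\theta(W|X)=g_\theta(X)+u_\theta(X)+e_\theta(X)$, where, for some $0<\bar\rho\le1/(2L)$ and $\xi\ge0$,
$$\sup_x|g_\theta(x)|\le\bar\rho,\qquad \Big|\int g_\theta u_{\theta'}\,dF_\theta\Big|\le\xi,\qquad \int e_\theta^2\,dF_\theta\le\xi .$$

(B2) $E_\theta(W^2|X)\le1+\kappa+t_\theta(X)$ and $E_\theta(|W|^3|X)\le L+t_\theta(X)$, where $0\le\kappa\le L$, $t_\theta\ge0$ and $\int t_\theta\,dF_\theta\le\xi$.

(B3) There are finite sets $\mathcal U_1,\dots,\mathcal U_M$ of bounded functions such that every $u_\theta$ lies in $\operatorname{conv}(\mathcal U_1)+\dots+\operatorname{conv}(\mathcal U_M)$. In this case we put
$$\Gamma=\sum_{l=1}^M\max_{u\in\mathcal U_l}\|u\|_\infty\sqrt{\log(2|\mathcal U_l|)} .$$
Alternatively, $F_\theta$ does not depend on $\theta$, and we put $\Gamma=0$.

Here $g_\theta$ is the signal, $u_\theta$ is the estimation error and $e_\theta$ is a remainder. An oracle observation $(X,Z)$ carries only the signal. Its law is
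$$P^o_\theta(dx,dz)=\{1+g_\theta(x)z\}\,Q(dz|x)\,F_\theta(dx).$$

\begin{theorem}\label{th-general}
Suppose that Conditions (B1)--(B3) hold, and let $1\le n_0<N$. For every test $\psi$ on $n_0$ oracle observations there is a test $\phi$ on $N$ observations of $(X,W)$ such that
$$\sup_{\theta\in\mathcal T}|E_\theta\phi-E^o_\theta\psi|\le C\min\{\Delta_1,\Delta_2\},$$
where $C$ depends only on $L$, and
$$\Delta_1=\Big\{\frac{n_0}{N}(1+\Gamma^2)+n_0\xi\Big\}^{1/2},\qquad
\Delta_2=\Big\{\frac{N}{N-n_0}\big(\bar\rho+\kappa+\Gamma+\sqrt{n_0\xi}\big)\Big\}^{1/4}.$$
\end{theorem}

The bound involves the complexity of the estimation error only. The complexities of the signals, the designs and the test do not appear.

\begin{remark}
By duality it is enough to compare Bayes tests, and we do so by exchanging oracle observations for actual ones, one at a time. Orthogonality prevents the error $u_\theta$ in a new response from cancelling the information in $g_\theta$, up to one main exception. When the design is unknown, the new predictor $X$ can itself change the posterior of $u_\theta$. The total of such changes is bounded by an entropy, and this produces $\Gamma$.

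Comparison of experiments through their power functions is due to Le Cam and Torgersen; see \citet{torgersen1991}. Replacement and interpolation arguments are standard in the comparison of noisy channels and posteriors \citep{krzakala2016,makur2018,zou2026}. Averaging over the number of observations to make a conditional mutual information small is the pinning argument of \citet{montanari2008} and \citet{raghavendra2012}. Representing a convex combination by a random vertex is Maurey's device.
\end{remark}

Theorem~\ref{th-general} also applies to nonparametric null hypotheses. Let $\mathcal M$ be a class of bounded functions whose sup-norm covering numbers are at most $\mathcal N(t)$, where $\mathcal N$ is nonincreasing and does not depend on $n$.

\begin{corollary}\label{cor-donsker}
Suppose that $m=m_0+g$ with $m_0\in\mathcal M$, and that $E[g(X)f(X)]=0$ for all $f\in\mathcal M$. Suppose that the designs are dominated, that (A3) holds with $v_\beta=\sigma^2$ and $\rho\to0$, and that $\int_0^1\sqrt{\log\mathcal N(t)}\,dt<\infty$. Suppose also that $m_0$ can be estimated consistently in the sup norm from $\lfloor\nu n/2\rfloor$ observations, uniformly over $\mathcal P$. Let $\psi$ be any test based on $(X_i,Y_i-m_0(X_i))_{i\le n_0}$, where $n_0\le(1-\nu)n$, and let $\pi(F,g)$ be its power function under a bounded reference error law as in (\ref{ref}). Then there is a test $\phi_n$, not using $m_0$ or $F$, with $\sup_P|E_P\phi_n-\pi(F,g)|\to0$.
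\end{corollary}

For example, let $\mathcal M$ be a H\"older ball of smoothness greater than $d/2$ in $d$ given bounded predictors, and let $m_0$ be the regression of $Y$ on them. Orthogonality is then automatic, and $H_0$ says that the other $p-d$ predictors are not significant. For estimating one linear functional, the corresponding role of a Donsker condition was identified by \citet{hirshberg2021}.

\section{Consequences for projection-based tests}

\citet{tan2024} point to two obstacles. One is that the null distribution of a statistic maximized over projections is hard to derive when $p\ge n$. The other is that estimated projections depend on the data, which leads them to split the sample in halves. Neither obstacle arises for an oracle test, because its null reference law given the predictors is completely known.

Let $T_b$ be any real statistic of $n_0$ observations. Let $\psi_b$ reject for large $T_b$. Its critical value is the upper $\tau$-quantile of $T_b$ given $X_1,\dots,X_{n_0}$ when the $Y_i$ are drawn independently from $Q_b(\cdot|X_i)$, with randomization at ties. Then $\pi_b(F,0)=\tau$ for all $b$ and $F$, and Theorem~\ref{th-main} gives the following.

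\begin{corollary}\label{cor-stat}
Suppose that (A1)--(A4) hold, $\rho\to0$ and $Ks\log p=o(\sqrt n)$. Let $n_0=\lfloor(1-\nu)n\rfloor$. For any statistics $T_b$ there is a test $\phi_n$ whose rejection probability tends to $\tau$ uniformly under $H_0$, and whose power is $E_P\pi_{\hat\beta}(F,g)+o(1)$ uniformly over $\mathcal P$.
\end{corollary}

For instance, put $\varepsilon_i(b)=Y_i-\mu(b^\top X_i)$ and $k_{ij}^{\alpha,h}=k\{\alpha^\top(X_i-X_j)/h\}$ for a kernel $k$. We may take
$$T_b=\max_{(\alpha,h)}\ \frac{\sum_{i\ne j}\varepsilon_i(b)\varepsilon_j(b)k^{\alpha,h}_{ij}}{\big\{2\sum_{i\ne j}\varepsilon_i^2(b)\varepsilon_j^2(b)(k^{\alpha,h}_{ij})^2\big\}^{1/2}},$$
with $0/0=0$. The maximum may run over any finite set of projections and bandwidths, and this set may be chosen from the same observations. No relation between $h$ and $s$ is needed. We may equally take a projected empirical process, or any combination of the two types of statistic. In each case $\phi_n$ is the test supplied by Theorem~\ref{th-main}. We do not claim that substituting $\hat\beta$ into $T_b$ gives a valid test.

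\section{Conclusion}

We have shown that, for uniformly small departures and under Conditions (A1)--(A4), the Lasso rates are enough to reproduce the power function of any test that knows the regression parameter. For bounded predictors, the price is an arbitrarily small fraction of the sample when $s\log p=o(\sqrt n)$. Beyond that point, oracle tests on $o\{n^2/(s\log p)^2\}$ observations can be reproduced, and in the range of Theorem~\ref{th-lower} no more is possible in general. For linear models with sub-Gaussian predictors, this loss is caused by the unknown design.

Three questions remain open. The first is which oracle tests have counterparts computable in polynomial time. The second is adaptation to an unknown variance function, since our tests attain the power that corresponds to the variance bound in (A3). The third is the case in which the pseudo-true parameter is not sparse under the alternative, so that (A4) may fail.

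\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{th-general}}

In this section $C$ depends only on $L$. Since $Q$ has variance one, $L\ge1$ and $\bar\rho\le1/2$. We write $r^+=\max(r,0)$.

\subsection{Reduction to Bayes tests}

We use the following case of the minimax theorem of \citet{fan1953}. Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be a convex set. If $f:A\times B\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_A\inf_Bf=\inf_B\max_Af$.

Take $A$ to be the set of tests on $N$ observations, which is weak$^*$ compact by domination. Take $B$ to be the set of finitely supported laws of $(\theta,\zeta)\in\mathcal T\times\{-1,1\}$, and let $f=E[\zeta(E_\theta\phi-E^o_\theta\psi)]$. Then $\inf_Bf=-\sup_\theta|E_\theta\phi-E^o_\theta\psi|$. It is therefore enough to find, for each law in $B$, a test with $f\ge-C\min\{\Delta_1,\Delta_2\}$.

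Fix such a law. Given $(\theta,\zeta)$, draw two independent i.i.d.\ sequences, an oracle sequence from $P^o_\theta$ and an actual sequence from $P_\theta$. Let $\mathcal F_{j,k}$ be generated by the first $j$ oracle observations and the first $k$ actual ones, and put $r_{j,k}=E(\zeta|\mathcal F_{j,k})$. We have $E\zeta\psi\le Er_{n_0,0}^+$, while $\phi=I(r_{0,N}>0)$ gives $E\zeta\phi=Er_{0,N}^+$. Hence it suffices to prove
\begin{equation}\label{goal}
Er^+_{n_0,0}-Er^+_{0,N}\le C\min\{\Delta_1,\Delta_2\}.
\end{equation}

\subsection{The effect of one observation}

Fix $(j,k)$. Write $\bar E$ for expectation given $\mathcal F_{j,k}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the associated $L^2$ norm and inner product. Let $(X,W)$ be the next actual observation, and draw $Z$ from $\{1+g_\theta(X)z\}Q(dz|X)$. Jointly with $(\theta,\zeta)$ and $\mathcal F_{j,k}$, the pair $(X,Z)$ is distributed as the next oracle observation. Put
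$$r_0=\bar E\zeta,\qquad r=\bar E(\zeta|X),\qquad r_W=\bar E(\zeta|X,W),\qquad r_Z=\bar E(\zeta|X,Z).$$
Then $r_W=r_{j,k+1}$, and $(r_0,r_Z)$ has the law of $(r_{j,k},r_{j+1,k})$. Define the following functions of $X$:
$$c_g=\bar E[(\zeta-r)g_\theta(X)|X],\qquad c_u=\bar E[(\zeta-r)u_\theta(X)|X],\qquad c_W=\bar E[(\zeta-r)W|X].$$
Let $c_0=c_0(X)$, where $c_0(x)=\bar E[(\zeta-r_0)u_\theta(x)]$. Thus $c_0$ is the same covariance as $c_u$, but computed before the posterior is updated by $X$. The mean absolute deviation of a sign is at most one, so $|c_g|\le\bar\rho$. Finally, put
$$I=I_{j,k}=\|r_W-r_0\|^2=\|r-r_0\|^2+\|r_W-r\|^2,\qquad J=J_{j,k}=\|c_u-c_0\|^2 .$$

\begin{lemma}\label{lem-budget}
For every $j$, we have $\sum_{k\ge0}EI_{j,k}\le1$ and $\sum_{k\ge0}EJ_{j,k}\le18\Gamma^2$.
\end{lemma}

\begin{proof}
The first bound holds because $(r_{j,k})_{k\ge0}$ is a martingale in $[-1,1]$.

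If $F_\theta$ does not depend on $\theta$, then $X$ is independent of $(\theta,\zeta)$ given $\mathcal F_{j,k}$. In that case $r=r_0$ and $J=0$.

Otherwise write $u_\theta=\sum_lu_{\theta,l}$ with $u_{\theta,l}\in\operatorname{conv}(\mathcal U_l)$, and let $d_l=\max_{u\in\mathcal U_l}\|u\|_\infty$. Given $(\theta,\zeta)$, and independently of all observations, draw a random element $U_l$ of $\mathcal U_l$ with mean $u_{\theta,l}$. The variable $T_l=(\zeta,U_l)$ takes at most $2|\mathcal U_l|$ values. Let $G_l$ be its law given $\mathcal F_{j,k}$, and let $G_l^x$ be its law given $\mathcal F_{j,k}$ and $X=x$. Then
$$c_u(x)-c_0(x)=\sum_lh_l(x),\qquad h_l(x)=\operatorname{cov}_{G_l^x}\{\zeta,U_l(x)\}-\operatorname{cov}_{G_l}\{\zeta,U_l(x)\}.$$
Comparing the mixed moment and the two means separately gives $|h_l(x)|\le3d_l\|G_l^x-G_l\|_1$. Let $H$ denote Shannon entropy. By Pinsker's inequality,
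\begin{align*}
Eh_l^2(X)&\le18d_l^2\,E\,\mathrm{KL}(G_l^X\|G_l)
=18d_l^2\{H(T_l|\mathcal F_{j,k})-H(T_l|\mathcal F_{j,k},X)\}\\
&\le18d_l^2\{H(T_l|\mathcal F_{j,k})-H(T_l|\mathcal F_{j,k+1})\}.
\end{align*}
The sum over $k$ telescopes and is at most $18d_l^2\log(2|\mathcal U_l|)$. Minkowski's inequality, applied to the sum over $l$, gives the second bound.
\end{proof}

\begin{lemma}\label{lem-orth}
Let $f=c_W-c_g-c_0$. Then
\begin{gather*}
\|f\|^2\le2J+2\xi,\qquad |\langle c_g,c_0\rangle|\le\xi+\bar\rho\sqrt I\,\|c_0\|,\\
\|c_g\|^2+\|c_0\|^2\le C(I+J+\xi).
\end{gather*}
\end{lemma}

\begin{proof}
The norm $\|c_0\|$ is finite. Indeed, either the $u_\theta$ are bounded, or the design is common and they are square integrable by (B1) and (B2).

By (B1), $f=c_u-c_0+\bar E[(\zeta-r)e_\theta(X)|X]$. By the Cauchy--Schwarz inequality, the last term has squared norm at most $\bar Ee_\theta^2(X)\le\xi$. This gives the first bound.

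Next,
$$\langle c_g,c_0\rangle=\bar E\Big[(\zeta-r_0)\int g_\theta c_0\,dF_\theta\Big]-\bar E\big[(r-r_0)g_\theta(X)c_0(X)\big].$$
The function $c_0(\cdot)$ is a linear combination of the $u_{\theta'}$ whose coefficients have absolute sum at most one. By (B1), the first term is therefore at most $\xi$ in absolute value. The second is at most $\bar\rho\|r-r_0\|\|c_0\|$. This gives the second bound.

Finally, $c_W=\bar E[(r_W-r)W|X]$ and $\bar E[(r_W-r)^2|X]\le1$. By the Cauchy--Schwarz inequality and (B2), $\|c_W\|^2\le(1+L)I+\xi$. Since $\bar\rho\le1/2$,
$$\|c_g\|^2+\|c_0\|^2=\|c_W-f\|^2-2\langle c_g,c_0\rangle
\le2\|c_W\|^2+2\|f\|^2+2\xi+\tfrac12I+\tfrac12\|c_0\|^2 .$$
Moving the last term to the left gives the third bound.
\end{proof}

Let $\bar g=\bar E[g_\theta(X)|X]$. Bayes' formula gives $r_Z-r=c_gZ/(1+\bar gZ)$. Since $|\bar gZ|\le L\bar\rho\le1/2$, it follows that $|r_Z-r|\le2L\bar\rho$ and
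\begin{equation}\label{oracle-step}
\bar E[(r_Z-r)^2|X]=c_g^2\int\frac{z^2}{1+\bar gz}\,Q(dz|X)\le(1+2L\bar\rho)c_g^2 .
\end{equation}

\subsection{The bound $\Delta_1$}

By (\ref{oracle-step}) and Lemma~\ref{lem-orth},
$$E(r_{j+1,k}-r_{j,k})^2\le E(I+2\|c_g\|^2)\le C\,E(I_{j,k}+J_{j,k}+\xi).$$
Sum over $0\le j<n_0$, using the orthogonality of martingale increments. Then average over $0\le k<N$ and apply Lemma~\ref{lem-budget}. This gives
$$\frac1N\sum_{k=0}^{N-1}E(r_{n_0,k}-r_{0,k})^2\le C\Delta_1^2 .$$
Choose $k$ for which the summand is at most the average. By Jensen's inequality,
$$Er^+_{n_0,0}\le Er^+_{n_0,k}\le Er^+_{0,k}+C\Delta_1\le Er^+_{0,N}+C\Delta_1 .$$

\subsection{The bound $\Delta_2$}

Put $\eta=\bar\rho+\kappa+\Gamma+\sqrt{n_0\xi}$ and $\lambda=\Delta_2$. We may assume $\lambda\le1$, since the left side of (\ref{goal}) is at most one. Then also $\eta\le1$. Let
$$\Psi(t)=\lambda\log(1+e^{t/\lambda}),\qquad w=\Psi''=\Psi'(1-\Psi')/\lambda .$$
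We have $t^+\le\Psi(t)\le t^++\lambda$, $0\le w\le\lambda^{-1}$ and $|w'|\le\lambda^{-2}$. We compare the increases in $\Psi$ caused by the two kinds of response.

\emph{The oracle response.} Taylor's formula and (\ref{oracle-step}) give
\begin{equation}\label{gain-o}
\bar E[\Psi(r_Z)-\Psi(r)|X]\le\tfrac12w(r)c_g^2+C\lambda^{-2}\bar\rho\,c_g^2 .
\end{equation}

\emph{The actual response.} Let $q=\Psi'(r)$. Let $\mathrm{kl}$ be the Kullback--Leibler divergence between Bernoulli laws, and let $\mathsf h$ be the binary entropy. For all $t$ and all $q'\in[0,1]$,
$$\Psi(t)=q't+\lambda\mathsf h(q')+\lambda\,\mathrm{kl}\{q',\Psi'(t)\}.$$
Applying this at $t=r_W$ and at $t=r$ gives
\begin{equation}\label{gibbs}
\Psi(r_W)-\Psi(r)\ge q'(r_W-r)-\lambda\,\mathrm{kl}(q',q).
\end{equation}
Let $y$ be $c_gW/\lambda$ clipped to $[-1,1]$, so that $|y-c_gW/\lambda|\le|c_gW/\lambda|^3$. Take $q'=q+q(1-q)y$, which lies in $[0,1]$. The power series of $\varphi(z)=(1+z)\log(1+z)-z$ shows that $\varphi(z)\le(z^2+|z|^3)/2$ for $|z|\le1$. Hence
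$$\mathrm{kl}(q',q)=q\varphi\{(1-q)y\}+(1-q)\varphi(-qy)\le\tfrac12q(1-q)(y^2+|y|^3).$$
Also $\bar E(r_W-r|X)=0$, $\bar E[(r_W-r)W|X]=c_W$ and $|r_W-r|\le2$. Taking expectations in (\ref{gibbs}), and then using (B2) and $|c_g|\le\bar\rho$, we obtain
\begin{align}
&\bar E[\Psi(r_W)-\Psi(r)|X]\notag\\
&\quad\ge w(r)c_gc_W-\tfrac12w(r)c_g^2\,\bar E(W^2|X)-C\lambda^{-3}|c_g|^3\bar E(|W|^3|X)\notag\\
&\quad\ge w(r)c_gc_W-\tfrac12w(r)c_g^2-C\lambda^{-3}\{\eta c_g^2+\bar E[t_\theta(X)|X]\}.\label{gain-a}
\end{align}

\emph{One exchange.} Subtract (\ref{gain-a}) from (\ref{gain-o}), and recall that $c_W-c_g=c_0+f$. Then
$$\bar E\Psi(r_Z)-\bar E\Psi(r_W)\le-\bar E[w(r)c_g(c_0+f)]+C\lambda^{-3}(\eta\|c_g\|^2+\xi).$$
In the first case of (B3), $|c_0|\le\sum_ld_l\le2\Gamma$. In the second case, $r=r_0$. In both cases, writing $w(r)=w(r_0)+\{w(r)-w(r_0)\}$ in the term with $c_0$ gives
$$|\bar E[w(r)c_g(c_0+f)]|\le\lambda^{-1}|\langle c_g,c_0\rangle|+2\lambda^{-2}\Gamma\sqrt I\,\|c_g\|+\lambda^{-1}\|c_g\|\|f\| .$$
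Now use $\|c_g\|\|f\|\le\eta\|c_g\|^2+\|f\|^2/\eta$, the inequalities $\bar\rho,\Gamma\le\eta\le1$, and the three bounds of Lemma~\ref{lem-orth}. With $D(j,k)=E\Psi(r_{j,k})$, this yields
\begin{equation}\label{swap}
D(j+1,k)-D(j,k+1)\le C\lambda^{-3}\{\eta\,EI_{j,k}+(EJ_{j,k}+\xi)/\eta\}.
\end{equation}

\emph{All exchanges.} Since $\Psi$ is convex, $D$ is nondecreasing in each argument. For $0\le i<N-n_0$, put $k_{ij}=n_0+i-j-1$. Then
\begin{align*}
D(n_0,0)-D(0,N)&\le D(n_0,i)-D(0,n_0+i)\\
&=\sum_{j=0}^{n_0-1}\{D(j+1,k_{ij})-D(j,k_{ij}+1)\}.
\end{align*}
Apply (\ref{swap}) and average over $i$. For fixed $j$ the indices $k_{ij}$ are distinct, so Lemma~\ref{lem-budget} gives
\begin{align*}
D(n_0,0)-D(0,N)&\le C\lambda^{-3}\Big\{\frac{n_0}{N-n_0}\Big(\eta+\frac{\Gamma^2}{\eta}\Big)+\frac{n_0\xi}{\eta}\Big\}\\
&\le C\lambda^{-3}\frac{N\eta}{N-n_0}=C\lambda .
\end{align*}
Since $t^+\le\Psi(t)\le t^++\lambda$, the left side of (\ref{goal}) is at most $C\Delta_2$. This completes the proof. \qed

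\section{Proofs of the transfer results}

In this section $C$ depends only on $C_0$ and $\sigma$, and $N=n-\lfloor\nu n/2\rfloor$. Note that $N\ge n/2$ and $N/(N-n_0)\le2/\nu$.

\begin{proof}[Proof of Theorem~\ref{th-main}]
Let $\omega=K\sqrt{n_0}\,s\log p/n$, which tends to zero. Put
$$A=\omega^{-1/8},\qquad \delta_1=As\sqrt{\log p/n},\qquad \delta_2=A\sqrt{s\log p/n}.$$
For large $n$ we have $A\ge1$ and $\delta_1\le A\omega\sqrt n\le\sqrt n$. For each possible value $b$ of $\hat\beta$, let
$$\mathcal T_b=\{P\in\mathcal P:\ \|\beta-b\|_1\le\delta_1,\ \|\beta-b\|_2\le\delta_2\}.$$
Since $A\to\infty$, (A4) shows that $P\in\mathcal T_{\hat\beta}$ with probability tending to one, uniformly in $P$.

Fix $b$. We apply Theorem~\ref{th-general} to $\mathcal T_b$, with
$$W=\frac{Y-\mu(b^\top X)}{\sqrt{v_b(X)}}+\frac Vn ,$$
where $V$ is an independent uniform variable on $[-1,1]$. Because of $V$ and (A1), the laws of $(X,W)$ are dominated. Let $Q$ be the standardized version of $Q_b$, and let $g_\theta=g/\sqrt{v_b}$. Then $P^o_\theta$ is $P^o_{b,F,g}$ with the response standardized. Regarding $\psi_b$ as a function of the standardized observations, we have $E^o_\theta\psi_b=\pi_b(F,g)$.

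\emph{Condition (B1).} Write $\gamma=\beta-b$ and $U=\gamma^\top X$. Let $\bar x$ have entries $x^{(j)}I(|x^{(j)}|\le K)$, and set
$$u_\theta(x)=\sigma^{-2}\sqrt{v_b(x)}\;\gamma^\top\bar x .$$
By (A1) and Minkowski's inequality, every $\gamma'$ with $\|\gamma'\|_1\le\delta_1$ satisfies
\begin{equation}\label{tail}
\big[E\{\gamma'^\top(X-\bar X)\}^4\big]^{1/4}\le\delta_1n^{-2}\le n^{-3/2}.
\end{equation}
By (A2), $|\mu(\beta^\top X)-\mu(b^\top X)-\mu'(b^\top X)U|\le CU^2$. Hence the remainder in (B1) satisfies $|e_\theta(X)|\le CU^2+C|\gamma^\top(X-\bar X)|$, and so $Ee_\theta^2(X)\le C(\delta_2^4+n^{-3})$. Since $E[g(X)X]=0$, (\ref{tail}) also gives
$$\Big|\int g_\theta u_{\theta'}\,dF_\theta\Big|=\sigma^{-2}\big|E[g(X)\gamma'^\top(\bar X-X)]\big|\le Cn^{-3/2}.$$

\emph{Condition (B2).} We may take $\rho_0\le1$. By (A2) and (A3),
$$E(W^2|X)\le1+C(\rho+n^{-2}+|U|+U^2),\qquad E(|W|^3|X)\le C(1+U^4).$$
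Moreover $|U|+U^2\le2/A+2A^3U^4$. Thus (B1) and (B2) hold, with $L$ a constant and
$$\bar\rho=C\rho,\qquad\kappa=C(\rho+A^{-1}+n^{-2}),\qquad t_\theta=CA^3U^4,\qquad\xi=C(A^3\delta_2^4+n^{-3/2}).$$
We choose $\rho_0$ so small that $\bar\rho\le1/(2L)$.

\emph{Condition (B3).} Every $u_\theta$ is a convex combination of the $2p$ functions $\pm\delta_1\sigma^{-2}\sqrt{v_b(x)}\,\bar x^{(j)}$. Hence $\Gamma\le CK\delta_1\sqrt{\log p}$.

These bounds do not depend on $b$ or on the oracle test. They give
$$n_0\xi\le C(A^7\omega^2+n^{-1/2})\to0,\qquad \frac{n_0}n\Gamma^2\le CA^2\omega^2\to0,\qquad \frac{n_0}n(\bar\rho+\kappa)\to0 .$$
Along a subsequence on which $n_0/n\to0$, we get $\Delta_1\to0$. Along a subsequence on which $n_0/n$ is bounded away from zero, we get $\Delta_2\to0$. Therefore $\min\{\Delta_1,\Delta_2\}\to0$.

Let $\phi^b$ be the test given by Theorem~\ref{th-general}, chosen arbitrarily if $\mathcal T_b$ is empty. Let $\phi_n$ apply $\phi^{\hat\beta}$ to the last $N$ observations, averaged over the variables $V$. It is measurable because $\hat\beta$ has countable range. Conditioning on $\hat\beta$ gives
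$$|E_P\phi_n-E_P\pi_{\hat\beta}(F,g)|\le C\min\{\Delta_1,\Delta_2\}+\mathbb P(P\notin\mathcal T_{\hat\beta}),$$
which tends to zero uniformly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-maximin}]
The upper bound is immediate. For the lower bound, take an oracle test of level $\tau$ whose minimum power is at least $\Pi^o_{n_0}-1/n$. The reference laws belong to $\mathcal P$. Hence, for all $b$, we have $\pi_b(F,0)\le\tau$ on $\mathcal D$ and $\pi_b(F,g)\ge\Pi^o_{n_0}-1/n$ on $\mathcal A$. Theorem~\ref{th-main} gives a test with size at most $\tau+\epsilon_n$ and minimum power at least $\Pi^o_{n_0}-1/n-\epsilon_n$, where $\epsilon_n\to0$. Multiplying it by $\tau/(\tau+\epsilon_n)$ restores the level and changes the power by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-known}]
We repeat the proof of Theorem~\ref{th-main} with $\omega=s\log p\log n/n$, $A=\omega^{-1/8}$, $u_\theta(x)=\gamma^\top x/\sigma$ and $e_\theta=0$. The orthogonality in (B1) is now exact, and (B3) holds with $\Gamma=0$. Condition (B2) holds with
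$$\kappa=C(\rho+A^{-1}+n^{-2}),\qquad t_\theta=C(U^2+|U|^3)\,I(|U|>1/A).$$
We have $A^2\delta_2^2=\omega^{1/2}/\log n$. The sub-Gaussian tail bound and the Cauchy--Schwarz inequality therefore give
$$Et_\theta(X)\le C\exp\{-1/(CA^2\delta_2^2)\}\le n^{-2}$$
for large $n$. So we may take $\xi=n^{-2}$, and the rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-donsker}]
We may assume that the estimator $\hat m$ takes values in a countable dense subset of $\mathcal M$. Choose $\delta\to0$ such that $\|\hat m-m_0\|_\infty\le\delta$ with probability tending to one, uniformly in $P$. Condition on $\hat m$, and put
$$W=\frac{Y-\hat m(X)}{\sigma}+\frac Vn,\qquad \mathcal H=\{(f-\hat m)/\sigma:\ f\in\mathcal M,\ \|f-\hat m\|_\infty\le\delta\}.$$
Let $\mathcal H_0=\{0\}$. For $l\ge1$, let $\mathcal H_l\subset\mathcal H$ be a $2^{-l}\delta/\sigma$-net with at most $\mathcal N(2^{-l-1}\delta)$ points. Stop at the first $M\ge1$ with $2^{-M}\delta/\sigma\le1/n$.

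Take $g_\theta=g/\sigma$, and let $u_\theta\in\mathcal H_M$ be a point nearest to $(m_0-\hat m)/\sigma$. The orthogonality is exact, and (B1) and (B2) hold with $\xi=n^{-2}$, $t_\theta=0$ and $\bar\rho+\kappa\to0$. Let $\mathcal U_l$ consist of the elements of $\mathcal H_l-\mathcal H_{l-1}$ with norm at most $3\cdot2^{-l}\delta/\sigma$. By telescoping successive nearest points, (B3) holds with
$$\Gamma\le C\int_0^\delta\sqrt{\log\{2\mathcal N(t)\}}\,dt\to0 .$$
Hence $\Delta_2\to0$, and we conclude as in the proof of Theorem~\ref{th-main}.
\end{proof}

\section{Proof of Theorem~\ref{th-lower}}

Put $a^2=c\log p/(2n)$. Then $\rho=a^2s$ and $\rho\log n\to0$. Choose $s$ disjoint blocks in $\{3,\dots,p\}$, each of size $B=\lfloor(p-2)/s\rfloor$. Let $S$ range over the sets consisting of one index from each block. For $x\in\{-1,1\}^p$, write $R=x^{(1)}x^{(2)}$ and $T_S=\sum_{j\in S}x^{(j)}$. All densities below are with respect to uniform laws on signs, and $E_0$ denotes expectation under the uniform law.

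The alternative $P_1$ has density $p_1=1+\rho Ry$ on $\{-1,1\}^{p+1}$. Under the null law $P_S$, the predictor has density $1+aRT_SI(|aT_S|\le1)$. If $|aT_S|\le1$, the response is a sign with mean $aT_S$. Otherwise $Y=aT_S$.

\emph{Part (1).} Under $P_1$ we have $\beta=0$ and $g=\rho R$, which is orthogonal to $X$. Under $P_S$ we have $E(Y|X)=aT_S$, so $g=0$, and $\beta$ equals $a$ on $S$ and zero elsewhere.

The function $RT_SI(|aT_S|\le1)$ changes sign if we flip $x^{(1)}$, or flip $x^{(2)}$, or flip all coordinates in $S$. It is therefore orthogonal to every monomial of degree at most two. So each design is a probability law with mean zero and covariance $I_p$. Its density is at most two, which gives $E(\alpha^\top X)^4\le6$. Conditions (A2) and (A3) are clear. Condition (A4) holds with $\hat\beta=0$, since $\|\beta\|_1\le as$ and $\|\beta\|_2\le a\sqrt s$.

\emph{Part (2).} Let $\tilde P_S$ be the signed measure of total mass one with density
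$$\tilde p_S=(1+aRT_S)(1+aT_Sy)=p_1+aT_S(R+y)+a^2(T_S^2-s)Ry .$$
It agrees with $P_S$ on $\{|aT_S|\le1\}$. By the inequalities of Hoeffding and Cauchy--Schwarz,
$$\|P_S-\tilde P_S\|_1\le E_0\big[\{1+(1+|aT_S|)^2\}I(|aT_S|>1)\big]\le Ce^{-1/(4\rho)}=o(1/n).$$
Hence $\|P_S^{\otimes n}-\tilde P_S^{\otimes n}\|_1\le\{1+o(1/n)\}^n-1\to0$, uniformly in $S$.

Let $i=|S\cap S'|$. Then
$$E_0T_ST_{S'}=i,\qquad E_0T_S(T_{S'}^2-s)=0,\qquad E_0(T_S^2-s)(T_{S'}^2-s)=2i(i-1).$$
Under the uniform law, $(R,y)$ is independent of $(T_S,T_{S'})$. Since $a^2i\le\rho\to0$, for large $n$ we get
$$1\le E_0\frac{\tilde p_S\tilde p_{S'}}{p_1}=1+\frac{2a^2i}{1+\rho}+\frac{2a^4i(i-1)}{1-\rho^2}\le e^{3a^2i}.$$
For independent uniform $S$ and $S'$, the overlap $i$ is binomial with parameters $s$ and $1/B$. By the Cauchy--Schwarz inequality,
$$\Big\|B^{-s}\sum_S\tilde P_S^{\otimes n}-P_1^{\otimes n}\Big\|_1^2\le Ee^{3na^2i}-1\le\exp(sp^{3c/2}/B)-1 .$$
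This tends to zero because $s/B=O(p^{-2c})$. Thus a mixture of null laws approaches $P_1^{\otimes n}$ in total variation, which proves (2).

\emph{Part (3).} Here $\liminf\sqrt{n_0}\rho>0$, and so $n_0\to\infty$. Let $\psi_b$ reject when
$$n_0^{-1/2}\sum_{i=1}^{n_0}X_i^{(1)}X_i^{(2)}(Y_i-b^\top X_i)>\Phi^{-1}(1-\tau),$$
where $\Phi$ is the standard normal distribution function. Under the null reference laws, the summands are independent fair signs, whatever the design. Under $P_S$, with $b=\beta$, they are centered, bounded by two, and have variance tending to one. In both cases the rejection probability tends to $\tau$.

The law $P_1$ is its own reference law, and under it the summands are independent signs with mean $\rho$. By the central limit theorem the power is $\Phi\{\sqrt{n_0}\rho-\Phi^{-1}(1-\tau)\}+o(1)$, whose lower limit exceeds $\tau$. The power function $\pi_b$ does not depend on $b$. A test satisfying (\ref{transfer}) would therefore contradict (2). \qed

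\end{document}
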